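\documentclass[12pt,leqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H_K}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Poi}{\operatorname{Poi}}

\begin{document}

\title[Marginal coordinate testing under H\"older smoothness]{Marginal Coordinate Testing for Random Objects under H\"older Smoothness: The Unlabeled Sample Threshold and a Second Phase Transition}
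\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study marginal coordinate testing for a metric space response with $n$ labeled and $N-n$ unlabeled observations. The regression of the tested predictor on the others is assumed $\beta$-H\"older in $d$ known coordinates on the unit cube, with a bounded residual fourth moment. No smoothness is imposed on the response. In this model, the null limit theorem of Chen, Qiu, Wang and Yu requires $N\gg n^{1+d/(2\beta)}$. We construct a wild bootstrap test that has asymptotically exact size under nondegenerate nulls, and root-$n$ power, once $N\gg n^{d/(2\beta)}$. No valid test has root-$n$ power with $N$ of smaller order. Below this threshold, the minimax separation radius over arbitrary designs is $N^{-\beta/d}$ up to a logarithmic factor. If the design density is bounded above and below and the conditional residual variance is bounded, a second transition occurs at $N=n^{2d/(d+4\beta)}$. When $N$ is polynomially smaller than this, a four-point statistic detects signals polynomially smaller than the minimax error of estimating them. The radius in that regime is $(nN)^{-2\beta/(3d+4\beta)}$ for $\beta\le1$. For $\beta>1$ our bounds in that regime do not match.
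\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Fr\'echet regression relates Euclidean predictors to responses, such as distributions and covariance matrices, that are compared through a metric \citep{petersen2019}. The conditional law of such a response is hard to model. Predictor records without a response, on the other hand, are often easy to obtain. It is therefore attractive to base inference on assumptions about the predictors alone, and important to know how many additional records this requires.

Let $X=(X_1,\dots,X_p)$ be the predictor and $Y$ the response. The marginal coordinate hypothesis of \citet{cook2004} is
\[
H_{0j}:\ Y\indep X_j\mid X_{-j}.
\]
The Fr\'echet marginal coordinate test (FMCT) of \citet{chen2026} estimates $E(X_j\mid X_{-j})$ from $n_1$ unlabeled observations and inserts the residuals of $n$ labeled observations into a kernel U-statistic. Its null limit and bootstrap theorems require an $L_2$ nuisance error of $o_P(n^{-1/2})$. For a $\beta$-H\"older function of $d$ coordinates, the best uniform rate is $n_1^{-\beta/(2\beta+d)}$ \citep{stone1982}, so the requirement becomes $n_1\gg n^{1+d/(2\beta)}$. We ask how large the total sample size $N=n_1+n$ has to be, and what can be detected when it is smaller.

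Some restriction on the model is unavoidable \citep{shah2020}. Recent kernel tests, several of which allow random objects, are doubly robust \citep{miyazaki2025,bergen2026,zhang2026}. They require a product of predictor-side and response-side errors to be $o_P(n^{-1/2})$. If the response law is unrestricted, the second error has no rate, and the product condition yields no polynomial saving in $n_1$. \citet{lee2026} combine projection residuals with a wild bootstrap for conditional mean independence. Minimax conditional independence tests were developed by \citet{canonne2018} for discrete data and by \citet{neykov2021} for smooth conditional laws, with separation measured in total variation.

A second line of work concerns estimation of functionals such as the expected conditional covariance. There, root-$n$ estimation requires a total nuisance smoothness of $d/2$ \citep{robins2009}, and undersmoothing can improve on product-rate conditions \citep{newey2018}. \citet{holzmann2024} give polynomial matching estimators with bias of order $N^{-\beta/d}$ for densities bounded above and below. An unknown rough density can slow estimation, as shown for variances by \citet{aronow2026}, for conditional treatment effects by \citet{hou2026}, and for the expected conditional covariance by Park (2026; see the account in arXiv:2612.45279). These results suggest the benchmark $n^{-1/2}+N^{-\beta/d}$. They do not settle the testing problem, because $H_{0j}$ makes the conditional covariance vanish everywhere and not only on average.

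Whether a test can exploit that extra restriction depends on the design. When the density is bounded above and below, products of two local differences reveal signals that are too small to estimate. The use of four observations per cell comes from \citet{canonne2018} and \citet{neykov2021}. For $\beta>1$ we correct the differences at a coarser scale, as is done in variance estimation \citep[see][]{aronow2026}. When the design is arbitrary, clusters of atoms can imitate every such local product. To prove this, we expand an alternative as a signed mixture of null laws, starting from the Chebyshev moment matching of \citet{wu2019}; see also \citet{zeng2024}.

The paper has three results. First, matched residuals and a pooled wild bootstrap give an asymptotically exact test with root-$n$ power when $N\gg n^{d/(2\beta)}$, for every design and under a nondegeneracy condition. This saves a factor of $n$ over FMCT, and the order $n^{d/(2\beta)}$ is necessary. Second, over arbitrary designs no test beats the benchmark by more than a logarithmic factor. Third, over regular designs (density bounded above and below, bounded conditional variance) the benchmark can be beaten polynomially exactly when $N$ is polynomially smaller than $n^{2d/(d+4\beta)}$. We find the optimal rate in that regime for $\beta\le1$.

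All three results assume H\"older smoothness in known coordinates and a fourth moment. Like the primary FMCT, they concern alternatives that change the conditional mean of $X_j$. Section~\ref{sec:population} defines the criterion and the model classes. Section~\ref{sec:test} develops the bootstrap test, Section~\ref{sec:minimax} gives the minimax results, and Section~\ref{sec:conclusion} concludes. The proofs are in the Supplementary Material that follows.

\section{Population criterion and model classes}\label{sec:population}

This section recalls the criterion of \citet{chen2026} and then specifies the two classes over which size and power are assessed. The coordinate $j$ is fixed throughout.

\subsection{Population criterion}

\begin{assumption}[Kernel]\label{ass:kernel}
The response space $\mathcal Y$ is a separable metric space of negative type with at least two points. The kernel $K$ on $\mathcal Y\times\mathbb R^{p-1}$ is measurable, positive definite, characteristic and bounded by $\kappa^2$. Its reproducing kernel Hilbert space $\cH$ is separable.
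\end{assumption}

Assumption~\ref{ass:kernel} is in force everywhere below. Write
\[
U=X_j,\qquad V=U-E(U\mid X_{-j}),\qquad \Phi=K\{(Y,X_{-j}),\cdot\},\qquad \mu=E(V\Phi).
\]
The FMCT criterion is $\Lambda_j=\|\mu\|^2$, which vanishes under $H_{0j}$. We measure the signal by $\|\mu\|$. On this scale, \citet[Theorem~5]{chen2026} obtain the detection boundary $n^{-1/2}$.

\subsection{Arbitrary and regular designs}

Fix $L\ge2$ and a subvector $Z$ of $X_{-j}$ of dimension $d$, which may be all of $X_{-j}$.

\begin{assumption}[Smoothness and moments]\label{ass:smooth}
We have $Z\in[0,1]^d$, $EV^4\le L^4$ and $E(U\mid X_{-j})=f(Z)$. The function $f$ and its partial derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$. The derivatives of that order are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.
\end{assumption}

\begin{assumption}[Regular design]\label{ass:regular}
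The vector $Z$ has a density with values in $[1/L,L]$ on $[0,1]^d$, and $E(V^2\mid Z)\le L^2$.
\end{assumption}

Let $\cP$ be the class of laws satisfying Assumption~\ref{ass:smooth}, and $\cP^\circ$ the subclass also satisfying Assumption~\ref{ass:regular}. In $\cP$, the law of $Z$ may be singular or have atoms. In $\cP^\circ$, its density is unknown and need not be continuous. We take $0<\beta<d$. A H\"older ball of higher smoothness is contained in one of smoothness $3d/4$, for which the results below already give root-$n$ power without unlabeled data.

The data are $n$ i.i.d.\ copies of $(X,Y)$ and, independently, $N-n\ge0$ i.i.d.\ copies of $X$.

\begin{definition}\label{def:radius}
Fix $\alpha\in(0,1/2)$. The separation radius $\epsilon^*(\mathcal Q)$ of a class $\mathcal Q$ is the infimum of those $\epsilon>0$ for which some test has rejection probability at most $\alpha$ at every $P\in\mathcal Q$ satisfying $H_{0j}$, and at least $1-\alpha$ at every $P\in\mathcal Q$ with $\|\mu\|\ge\epsilon$.
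\end{definition}

Constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\beta,d,L,K$ and $\alpha$ unless stated otherwise.

\section{Semi-supervised coordinate inference}\label{sec:test}

This section constructs the residuals, defines the statistic and its bootstrap, and states their properties. The residuals need not be accurate individually. It is enough that their average bias is small and that few observations are heavily reused.

\subsection{Matched residuals}\label{sec:matching}

Arrange all $N$ observations in uniformly random order, and let $\cL$ be the set of labeled positions. Let $v(z)\in\mathbb R^q$ list the monomials of degree less than $\beta$. Choose an integer $1\le M\le N$, and let $\ell_*$ be the largest integer with $2^{d\ell_*}\le N/M$. Initially all points are active. For $\ell=\ell_*,\dots,0$, perform the following steps in each dyadic cube of side $2^{-\ell}$.
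\begin{enumerate}
\item Among the vectors $v(Z_i)$ of the active points in the cube, choose a basis of their span with maximal volume. Call its index set the first layer. Remove this layer and repeat until all these points are in layers. Ties are broken by index.
\item For each point $k$ beyond the first $M$ layers, express $v(Z_k)$ in each of the $M$ layers immediately preceding its own. Let $(w_{ki})_{i\le N}$ be the average of these $M$ coefficient vectors, and make $k$ inactive.
\end{enumerate}
Points still active at the end receive zero rows. The matched residuals are
\[
\widehat V_k=U_k-\sum_{i=1}^Nw_{ki}U_i,\qquad 1\le k\le N.
\]
Maximal volume bases are the barycentric spanners of \citet{awerbuch2008}. Passing a bounded amount of information from each cube to its parent also underlies the samplets of \citet{harbrecht2022}.

\begin{proposition}\label{prop:weights}
For every configuration $Z_1,\dots,Z_N\in[0,1]^d$, the weights have the following properties.
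\begin{itemize}
\item[(i)] The matrix $(w_{ki})$ is strictly lower triangular in some order of the points, $|w_{ki}|\le1/M$, and $\sum_i|w_{ki}|\le q$.
\item[(ii)] The loads $c_i=1+\sum_k|w_{ki}|$ satisfy $\sum_ic_i^a\le C_aN$ for each $a\ge1$.
\item[(iii)] For $f$ as in Assumption~\ref{ass:smooth}, the biases $b_k=f(Z_k)-\sum_iw_{ki}f(Z_i)$ satisfy $|b_k|\le C$ and $N^{-1}\sum_k|b_k|\le C(M/N)^{\beta/d}$.
\end{itemize}
\end{proposition}

\subsection{Test statistic and wild bootstrap}

Let $\xi_1,\dots,\xi_N$ be independent standard normal multipliers, and define
\[
S=\frac1{\sqrt n}\sum_{k\in\cL}\widehat V_k\Phi_k,\qquad
S^*=\frac1{\sqrt n}\sum_{k\in\cL}\Bigl(\xi_k\widehat V_k-\sum_{i=1}^Nw_{ki}\xi_i\widehat V_i\Bigr)\Phi_k .
\]
Both squared norms are quadratic forms in the labeled kernel matrix. The bootstrap perturbs all $N$ residuals and matches again, so it reproduces the noise introduced by matching. From $B$ independent draws of $S^*$, compute
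\[
\widehat p=\frac{1+\#\{b\le B:\|S^{*(b)}\|\ge\|S\|\}}{B+1}.
\]
For comparison, the FMCT statistic with matched residuals is
\[
W=\frac1{n-1}\sum_{k,l\in\cL,\ k\ne l}\widehat V_k\widehat V_l\langle\Phi_k,\Phi_l\rangle .
\]
Its original bootstrap version $W^*$ replaces $\widehat V_k$ by $\xi_k\widehat V_k$. Let $W_0$ and $W_0^*$ be the oracle versions, which use $V_k$.

\subsection{Null calibration and power}

Put $\sigma^2=E(V^2\mid X_{-j})$ and $\bar\Phi=E(\Phi\mid X_{-j})$, and define
\[
\varsigma(P)=\sup_{\|\varphi\|=1}E\{\min(\sigma^2,1)\langle\varphi,\Phi-\bar\Phi\rangle^2\}.
\]
This quantity is positive unless, for almost every value of $X_{-j}$, one of $X_j$ and $Y$ is conditionally constant.

\begin{theorem}\label{thm:calibration}
Let $n,M,B\to\infty$ with $n(M/N)^{2\beta/d}\to0$. Such a choice of $M$ exists whenever $n=o(N^{2\beta/d})$. Let $P_n\in\cP$ be any sequence of laws.
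\begin{itemize}
\item[(a)] If each $P_n$ satisfies $H_{0j}$ and $\liminf\varsigma(P_n)>0$, then $\widehat p$ converges in distribution to the uniform law on $[0,1]$.
\item[(b)] If $\sqrt n\|\mu\|\to\infty$, then $\widehat p\to0$ in probability.
\item[(c)] If $n=o(N)$ and $\sqrt n\|\mu\|=O(1)$, then $W-W_0$ and $W^*-W_0^*$ tend to zero in probability. In particular, if $n=o(N)$ and $P\in\cP$ is a fixed law satisfying $H_{0j}$, then
\[
W\Rightarrow\sum_{i\ge1}\zeta_i(G_i^2-1),
\]
and the conditional law of $W^*$ converges weakly in probability to the same limit. Here the $\zeta_i$ are the eigenvalues of $E(V^2\Phi\otimes\Phi)$ and the $G_i$ are independent standard normal variables.
\end{itemize}
\end{theorem}

Parts (a) and (b) need no unlabeled observations when $\beta>d/2$. Part (c) recovers the conclusions of Theorems~2 and~3 of \citet{chen2026} with $n_1\gg n^{\max\{1,d/(2\beta)\}}$ in place of $n_1\gg n^{1+d/(2\beta)}$. For $\beta=2$ and $d=4$, for instance, the requirement falls from $n_1\gg n^2$ to $n_1\gg n$.

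\begin{remark}
Suppose that $p$ is fixed and part (a) applies to every null coordinate. Let $g$ be a bounded continuous p-to-e calibrator, and put $e_j=g(\widehat p_j)$. Then $Ee_j\to\int_0^1g\le1$ at null coordinates. The false discovery rate of e-BH at level $\alpha$ is at most $(\alpha/p)\sum_{j\text{ null}}Ee_j$ \citep{wang2022}. The simultaneous guarantee of \citet{chen2026} therefore also holds at the smaller sample size.
\end{remark}

\section{Minimax power analysis}\label{sec:minimax}

We now allow all sample sizes $N\ge n\ge1$ and all tests. Arbitrary designs are treated first and regular designs second. The last subsection translates the bounds into sample size regimes.

\subsection{Arbitrary designs}

\begin{theorem}\label{thm:arbitrary}
For all $N\ge n\ge1$,
\[
n^{-1/2}+\{N\log(eN)\}^{-\beta/d}\ \lesssim\ \epsilon^*(\cP)\ \lesssim\ n^{-1/2}+N^{-\beta/d}.
\]
The lower bound holds already over laws with $|X_j|=1$ and a two-valued response. The upper bound is attained by thresholding $n^{-1/2}\|S\|$ with $M=1$. This statistic estimates $\|\mu\|$ with root mean squared error at most $C(n^{-1/2}+N^{-\beta/d})$ on $\cP$.
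\end{theorem}

Thus, over arbitrary designs, estimating the criterion and thresholding it is optimal up to a logarithmic factor. The lower bound uses null laws that satisfy conditional independence exactly, so it also applies to tests that make no use of $\mu$.

\subsection{Regular designs}

Define
\[
t=nN^{-2\beta/d},\qquad \Omega=t^2/N=n^2N^{-1-4\beta/d},\qquad \beta_1=\min(\beta,1).
\]
The ratio $t$ compares the squared matching bias with the sampling variance. The ratio $\Omega$ governs the following test. Partition the cube into more than $N$ cells, so that typical cells are empty. Within a cell, form $(U_k-U_i)\Phi_k$ from a labeled point $k$ and a partner $i$. Then take the inner product with a second, independent such difference from the same cell, and sum over the cells. Supplement~\ref{app:upper} gives the full definition.

\begin{theorem}\label{thm:regular}
Let $N\ge n\ge1$ and $\eta>0$. There is $c_\eta>0$, not depending on $n$ or $N$, such that the following statements hold.
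\begin{itemize}
\item[(a)] If $\Omega\ge1$, then
\[
\epsilon^*(\cP^\circ)\lesssim N^{-\beta/d}\,\Omega^{-\beta_1/(3d+4\beta_1)}\{\log(eN)\}^{(\beta-\beta_1)/d}.
\]
\item[(b)] For all values of $\Omega$,
\[
\epsilon^*(\cP^\circ)\ge c_\eta\Bigl[n^{-1/2}+N^{-\beta/d}\min\bigl\{(1+t)^{-\eta},\ \Omega^{-\beta/(3d+4\beta)}\bigr\}\Bigr].
\]
\item[(c)] Every estimator $\widehat m$ of $\|\mu\|$ satisfies
\[
\sup_{P\in\cP^\circ}E\bigl|\widehat m-\|\mu\|\bigr|\ge c_\eta N^{-\beta/d}(1+t)^{-\eta}.
\]
\end{itemize}
\end{theorem}

Part (c) serves as a benchmark and is in the spirit of the rough design results cited in Section~\ref{sec:intro}. Comparing it with part (a) shows that testing is polynomially easier than estimation when $\Omega$ grows polynomially. By Theorem~\ref{thm:arbitrary}, this gain disappears if the density bounds are dropped. The tests attaining the upper bounds in both theorems use conservative thresholds that depend on the class constants.

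\subsection{Sample size regimes}

\begin{corollary}\label{cor:phases}
For $\mathcal Q=\cP$ or $\cP^\circ$, and along any sequence of sample sizes,
\[
\epsilon^*(\mathcal Q)=O(n^{-1/2})\quad\Longleftrightarrow\quad n^{d/(2\beta)}=O(N).
\]
Now let $N=\lceil n^\gamma\rceil$ with $\gamma\ge1$ fixed and $n\to\infty$. Constants may depend on $\gamma$.
\begin{itemize}
\item[(i)] If $\gamma\ge d/(2\beta)$, both radii are of order $n^{-1/2}$.
\item[(ii)] If $2d/(d+4\beta)\le\gamma<d/(2\beta)$, both radii equal $N^{-\beta/d+o(1)}$.
\item[(iii)] If $\gamma<2d/(d+4\beta)$, then $\epsilon^*(\cP)$ and the minimax error for estimating $\|\mu\|$ on $\cP^\circ$ equal $N^{-\beta/d+o(1)}$, whereas $\epsilon^*(\cP^\circ)$ is smaller by a power of $n$. If also $\beta\le1$, then
\[
\epsilon^*(\cP^\circ)\asymp(nN)^{-2\beta/(3d+4\beta)}.
\]
\end{itemize}
\end{corollary}

Regime (iii) is nonempty exactly when $\beta<d/4$. For example, take a Lipschitz regression with $d=8$, a regular design and no unlabeled data. The testing radius is then of order $n^{-1/7}$, while the estimation error is $n^{-1/8+o(1)}$.

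\section{Conclusion}\label{sec:conclusion}

Under H\"older smoothness of the predictor regression, root-$n$ marginal coordinate testing needs a total sample of order $n^{d/(2\beta)}$. Any larger order permits asymptotically exact bootstrap calibration under nondegenerate nulls. Below the threshold, we have determined the optimal exponent for arbitrary designs and located a second transition for regular designs.

Some gaps remain. For regular designs with $1<\beta<d/4$, we have not determined the exponent in regime (iii); Theorem~\ref{thm:regular} only brackets it. The logarithmic factor in Theorem~\ref{thm:arbitrary} and the subpolynomial factor in regime (ii) are not resolved here. Our procedures also take $\beta$ and the coordinates in $Z$ as given, and they do not cover sparse high-dimensional nuisance models.

\appendix
\bigskip
\begin{center}\large\textbf{Supplementary Material}\end{center}

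\section{Proofs for Section~\ref{sec:test}}\label{app:test}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Each layer has between $1$ and $q$ points. By Cramer's rule and maximality of the volume, a vector from a later layer has coefficients in $[-1,1]$ with respect to any earlier layer. Since layers are disjoint, the bounds in (i) follow. For triangularity, list first the points that remain active. Then list the others by increasing level of deactivation and, within a level, by layer.

At one level, a point is used by at most $qM$ others, so its load increases by at most $q$. At most $qM2^{d\ell}\le qN2^{-d(\ell_*-\ell)}$ points remain active after level $\ell$. Hence, for $r\ge1$, at most $qN2^{-d(r-1)}$ points take part in more than $r$ levels. This proves (ii).

A row defined at level $\ell$ is supported in one cube and reproduces polynomials of degree less than $\beta$. Taylor's theorem gives $|b_k|\le C2^{-\ell\beta}$ for such a row. The at most $qM$ zero rows have $|b_k|\le L$. Because $\beta<d$,
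\[
\sum_k|b_k|\lesssim N2^{-\ell_*\beta}+\sum_{\ell<\ell_*}M2^{d(\ell+1)}2^{-\ell\beta}+M\lesssim N2^{-\ell_*\beta}\lesssim N(M/N)^{\beta/d}.\qedhere
\]
\end{proof}

Define $\Delta=(M/N)^{\beta/d}$, $S_0=n^{-1/2}\sum_{k\in\cL}V_k\Phi_k$, and
\[
\Psi_i=1\{i\in\cL\}\Phi_i-\sum_{k\in\cL}w_{ki}\Phi_k,\qquad
\tau_i=1\{i\in\cL\}+\sum_{k\in\cL}|w_{ki}|.
\]
Then $\|\Psi_i\|\le\kappa\tau_i$. Since $\widehat V_k-V_k=b_k-\sum_iw_{ki}V_i$, we have
\begin{equation}\label{eq:rep}
S=\frac1{\sqrt n}\sum_{i=1}^NV_i\Psi_i+\frac1{\sqrt n}\sum_{k\in\cL}b_k\Phi_k,\qquad
S^*=\frac1{\sqrt n}\sum_{i=1}^N\xi_i\widehat V_i\Psi_i .
\end{equation}
Let $\mathcal W$ be the $\sigma$-field generated by $\cL$ and all $N$ values of $X_{-j}$.

\begin{lemma}\label{lem:errors}
Uniformly over $\cP$ and $1\le M\le N$,
\begin{align}
E\Bigl(n^{-1/2}\sum_{k\in\cL}|b_k|\Bigr)^2&\lesssim n\Delta^2+\Delta,\label{eq:bias}\\
E\|S-S_0\|^2&\lesssim n\Delta^2+\Delta+n/N+1/M,\label{eq:oracle}\\
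n^{-1}E\sum_i(\widehat V_i-V_i)^2\tau_i^2&\lesssim\Delta^{1/2}+1/M,\label{eq:consistent}\\
n^{-1}E\sum_i(1+|V_i|^a)\tau_i^a&\lesssim1\qquad(a=2,3).\label{eq:moments}
\end{align}
\end{lemma}

\begin{proof}
The set $\cL$ is a uniform $n$-subset independent of the predictor array. Write $E_{\cL}$ for averaging over it. For nonnegative $x_k$ determined by that array,
\begin{equation}\label{eq:subset}
E_{\cL}\Bigl(\sum_{k\in\cL}x_k\Bigr)^2\le\frac{n^2}{N^2}\Bigl(\sum_kx_k\Bigr)^2+\frac nN\sum_kx_k^2 .
\end{equation}
With Proposition~\ref{prop:weights}(iii), this gives \eqref{eq:bias}. Also $\tau_i\le c_i$ and $E_{\cL}\tau_i=nc_i/N$, so $E_{\cL}\tau_i^a\le nc_i^a/N$. H\"older's inequality, $EV^4\le L^4$ and Proposition~\ref{prop:weights}(ii) now give \eqref{eq:moments}.

For \eqref{eq:oracle}, it remains to bound $n^{-1/2}\sum_i\sum_{k\in\cL}w_{ki}V_i\Phi_k$. Condition on $\mathcal W$ and split $\Phi_k=\bar\Phi_k+(\Phi_k-\bar\Phi_k)$. The first part is a sum of independent centered terms indexed by $i$. In the second part, triangularity ensures that distinct nonzero terms involve distinct unordered pairs $\{i,k\}$, so these terms are orthogonal. The conditional second moment is therefore at most
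\[
\frac Cn\sum_i\sigma_i^2\Bigl(\sum_{k\in\cL}|w_{ki}|\Bigr)^2 .
\]
By \eqref{eq:subset}, its expectation is at most $C(n/N+1/M)N^{-1}E\sum_i\sigma_i^2c_i^2\lesssim n/N+1/M$.

Finally, the left side of \eqref{eq:consistent} is at most $N^{-1}E\sum_ic_i^2(b_i^2+\sum_lw_{il}^2\sigma_l^2)$. The bias part is $O(\Delta^{1/2})$ by the Cauchy--Schwarz inequality. Using $c_i^2\sigma_l^2\le c_i^6+\sigma_l^3$ and $w_{il}^2\le|w_{il}|/M$, the other part is at most
\[
(MN)^{-1}E\Bigl(q\sum_ic_i^6+\sum_lc_l\sigma_l^3\Bigr)\lesssim1/M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:calibration}]
(a) Let $\mathcal G$ be generated by $\mathcal W$ and the labeled responses. Under $H_{0j}$ and given $\mathcal G$, the $V_i$ are independent and centered with variances $\sigma_i^2$, and the $\Psi_i$ are fixed. Put
\[
\Sigma=n^{-1}\sum_i\sigma_i^2\Psi_i\otimes\Psi_i,\qquad
\widehat\Sigma=n^{-1}\sum_i\widehat V_i^2\Psi_i\otimes\Psi_i .
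\]
Let $F$ be the $\mathcal G$-measurable distribution function of $\|N(0,\Sigma)\|^2$. By \eqref{eq:moments}, $E\tr\Sigma\le C$.

\emph{Step 1: anticoncentration.} Choose a unit vector $\varphi$ attaining at least half of the supremum in $\varsigma(P_n)$. For $i\in\cL$, write $\langle\varphi,\Psi_i\rangle=y_i+a_i$ with $y_i=\langle\varphi,\Phi_i-\bar\Phi_i\rangle$, so that $|a_i|\le\kappa\tau_i$. Then
\[
\|\Sigma\|_{\rm op}\ge\frac1n\sum_{i\in\cL}\min(\sigma_i^2,1)y_i^2+\frac2n\sum_{i\in\cL}\min(\sigma_i^2,1)a_iy_i .
\]
The first term is an average of bounded i.i.d.\ variables. Given $\mathcal W$, the summands of the second are martingale differences in the triangular order, so its second moment is $O(1/n)$ by \eqref{eq:moments}. Thus $\|\Sigma\|_{\rm op}\ge\varsigma(P_n)/2-o_P(1)$. Conditioning on all but the leading Gaussian coordinate gives
\begin{equation}\label{eq:anti}
\sup_x\{F(x+\varepsilon)-F(x)\}\le(\varepsilon/\|\Sigma\|_{\rm op})^{1/2}.
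\end{equation}

\emph{Step 2: the statistic.} Let $\chi$ be smooth with compactly supported derivative. Then $x\mapsto\chi(\|x\|^2)$ has three bounded derivatives on $\cH$. In the first sum of \eqref{eq:rep}, replace the $V_i$ one at a time by independent $N(0,\sigma_i^2)$ variables. By Taylor's theorem, the conditional expectation of this function changes by at most
\[
C_\chi n^{-3/2}\sum_iE(|V_i|^3\mid\mathcal G)\tau_i^3=O_P(n^{-1/2}).
\]
The bias term in \eqref{eq:rep} tends to zero in $L_2$ by \eqref{eq:bias}. Take $\chi$ to be smoothed indicators on a finite grid, and use \eqref{eq:anti} and $E\tr\Sigma\le C$. This yields
\begin{equation}\label{eq:clt}
\sup_x\bigl|P(\|S\|^2\le x\mid\mathcal G)-F(x)\bigr|=o_P(1).
\end{equation}

\emph{Step 3: the bootstrap.} Given the data, $S^*\sim N(0,\widehat\Sigma)$. By \eqref{eq:consistent}, \eqref{eq:moments} and the Cauchy--Schwarz inequality, replacing $\widehat V_i^2$ by $V_i^2$ changes $\widehat\Sigma$ by $o_P(1)$ in trace norm. Independent centered elements $x_i$ of a Hilbert space satisfy $E\|\sum x_i\|^{3/2}\le2^{3/2}\sum E\|x_i\|^{3/2}$, by symmetrization. Apply this, given $\mathcal G$, to $n^{-1}(V_i^2-\sigma_i^2)\Psi_i\otimes\Psi_i$ and to its trace. With \eqref{eq:moments}, we obtain
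\[
\|\widehat\Sigma-\Sigma\|_{\rm HS}+|\tr(\widehat\Sigma-\Sigma)|=o_P(1).
\]
Represent the two squared Gaussian norms with the same independent $\chi_1^2$ variables, weighted by the ordered eigenvalues. By the Hoffman--Wielandt inequality, the conditional mean square of their difference is at most $\{\tr(\widehat\Sigma-\Sigma)\}^2+2\|\widehat\Sigma-\Sigma\|_{\rm HS}^2$. By \eqref{eq:anti}, the bootstrap distribution function is uniformly within $o_P(1)$ of $F$. The Monte Carlo error is $O_P(B^{-1/2})$, so $\widehat p=1-F(\|S\|^2)+o_P(1)$. Since $F$ is continuous with probability tending to one, \eqref{eq:clt} proves (a).

(b) By \eqref{eq:oracle}, $E\|S-\sqrt n\mu\|^2=O(1)$. By \eqref{eq:consistent} and \eqref{eq:moments}, $E\|S^*\|^2=O(1)$. Hence $E\widehat p\le(B+1)^{-1}+P(\|S^*\|\ge\|S\|)\to0$.

(c) We have
\[
\frac{n-1}nW=\|S\|^2-\frac1n\sum_{k\in\cL}\widehat V_k^2\|\Phi_k\|^2 .
\]
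Here $S-S_0=o_P(1)$ by \eqref{eq:oracle}, and $S_0=O_P(1)$. Since $\tau_k\ge1$ on $\cL$, \eqref{eq:consistent} gives $n^{-1}E\sum_{k\in\cL}(\widehat V_k-V_k)^2\to0$. Thus $W-W_0=o_P(1)$. The last bound is unchanged when the residuals are multiplied by $\xi_k$. It also implies $E\|n^{-1/2}\sum_{k\in\cL}\xi_k(\widehat V_k-V_k)\Phi_k\|^2\to0$. Hence $W^*-W_0^*=o_P(1)$.

For a fixed null law with $EV^4<\infty$, the stated limits of $W_0$ and $W_0^*$ are Theorems~2 and~3 of \citet{chen2026}, applied with the true regression function in place of its estimator.
\end{proof}

\section{Upper bounds}\label{app:upper}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:arbitrary}]
Take $M=1$. By \eqref{eq:oracle} and $E\|S_0-\sqrt n\mu\|^2\le\kappa^2L^2$,
\[
E\|n^{-1/2}S-\mu\|^2\lesssim n^{-1}+N^{-2\beta/d}.
\]
Reject when $n^{-1/2}\|S\|$ exceeds a large multiple of $n^{-1/2}+N^{-\beta/d}$. Markov's inequality bounds both error probabilities.
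\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}(a)]
Since $\Omega\ge1$ implies $N\le n^2$, and $\|\mu\|\le\kappa L$, we may assume that $n$ is large. Form two disjoint data sets. Each contains $n'=\lfloor n/6\rfloor$ labeled observations, $N'=\lfloor N/6\rfloor$ partners and $N'$ pilot observations. Responses of partners and pilots are not used. Steps 1 and 2 are carried out separately in each set.

\emph{Step 1: the pilot.} Choose dyadic lengths $h\le N^{-1/d}\le H$ with
\[
h\asymp N^{-1/d}\Omega^{-1/(3d+4\beta_1)},\qquad H^d\asymp N^{-1}\log N,
\]
where $NH^d/\log N$ exceeds a large constant. If $\beta\le1$, set $\widehat f=0$.

If $\beta>1$, let $\widehat f$ be the least squares polynomial of degree less than $\beta$ fitted to the pilot data on each dyadic cube $\mathcal C$ of side $H$. Rescale the monomials to $\mathcal C$ and divide their Gram matrix by $N'H^d$. By the density bounds, its expectation has eigenvalues bounded above and away from zero. By the entrywise Bernstein inequality, the same is true of all these Gram matrices with probability at least $1-1/N$. The test does not reject if this fails in either set. From now on we condition on pilot values of $Z$ for which it holds.

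Write $\widehat f=\bar f+e$ with $\bar f=E\widehat f$. The restrictions of $e$ to the cubes $\mathcal C$ are independent and centered, and $E\sup_{\mathcal C}e^2\lesssim(NH^d)^{-1}$. For $\beta>1$, the rescaled coefficients of $\bar f$ differ from those of a Taylor polynomial of $f$ by $O(H^\beta)$. Hence $\|\nabla(f-\bar f)\|\lesssim H^{\beta-1}$ within each $\mathcal C$. For every $\beta$, it follows that $f-\bar f$ is bounded and has oscillation $O(\delta)$ on each dyadic cube of side $h$, where
\[
\delta=h^{\beta_1}H^{\beta-\beta_1}.
\]

\emph{Step 2: local differences.} Let $Q$ range over the $J=h^{-d}\ge N$ dyadic cubes of side $h$, and let $P_Q=P(Z\in Q)\asymp1/J$. With $R=U-\widehat f(Z)$, define $A=(A_Q)_Q\in\cH^J$ by
\[
A_Q=\frac{J^{3/2}}{n'N'}\sum_{k\text{ labeled}}\ \sum_{i\text{ partner}}1\{Z_k,Z_i\in Q\}(R_k-R_i)\Phi_k .
\]
Since $E(V\mid Z)=0$,
\begin{equation}\label{eq:Amean}
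E(A_Q\mid\widehat f)=a_Q+J^{3/2}P_Q^2\Cov\{(f-\widehat f)(Z),\Phi\mid Z\in Q\},
\end{equation}
where $a_Q=J^{3/2}P_Q^2E(V\Phi\mid Z\in Q)$ and $\widehat f$ is held fixed in the covariance. Therefore $\|EA-a\|\lesssim\delta$. Under $H_{0j}$ we have $a=0$. In general,
\begin{equation}\label{eq:signal}
\|\mu\|\le\sum_Q\frac{\|a_Q\|}{J^{3/2}P_Q}\le L\|a\|.
\end{equation}

Let $\varphi=(\varphi_Q)$ be a unit vector of $\cH^J$, and put $v_Q=E(R^2\mid Z\in Q,\widehat f)$, so that $Ev_Q\le C$. Given $\widehat f$, the variable $\langle\varphi,A\rangle$ is a two-sample U-statistic. Its kernel has second moment at most $CJ^3\sum_QP_Q^2v_Q\|\varphi_Q\|^2$. Each of its two first-order projections has second moment at most $CJ^3\sum_QP_Q^3v_Q\|\varphi_Q\|^2$. By the Hoeffding decomposition, the expected conditional variance is at most $C\{1/n+J/(nN)\}$.

By \eqref{eq:Amean} and independence across the cubes $\mathcal C$, the variance of the conditional mean is at most
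\[
\frac C{NH^d}\sum_{\mathcal C}\Bigl(J^{-1/2}\sum_{Q\subset\mathcal C}\|\varphi_Q\|\Bigr)^2\le\frac CN,
\]
because each $\mathcal C$ contains $JH^d$ small cubes. Put $v=J/(nN)$. The covariance operator of $A$ thus has operator norm $O(v)$. The same calculation for a single cube, with $\Phi$ in place of $\langle\varphi_Q,\Phi\rangle$, gives $E\|A_Q-EA_Q\|^2\lesssim v$. Hence its trace is $O(Jv)$.

\emph{Step 3: the test.} Let $T=\langle A^{(1)},A^{(2)}\rangle$, where the factors come from the two data sets. Expand each factor as $a$ plus bias plus centered noise. The inner product of the two noises has second moment $O(Jv^2)$, so
\[
E(T-\|a\|^2)^2\lesssim(\delta^2+v)\|a\|^2+\delta^4+\delta^2v+Jv^2\lesssim\epsilon_0^2(\|a\|^2+\epsilon_0^2),
\]
where $\epsilon_0^2=\delta^2+J^{3/2}/(nN)$. Reject when $T>C_1\epsilon_0^2$. By Chebyshev's inequality and \eqref{eq:signal}, a large $C_1$ gives level $\alpha$, and the power is at least $1-\alpha$ when $\|\mu\|\ge C_2\epsilon_0$ with $C_2$ large. Finally,
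\[
\frac{J^{3/2}}{nN}\asymp N^{-2\beta/d}\Omega^{-2\beta_1/(3d+4\beta_1)},
\]
and $\delta^2$ has this order multiplied by $(\log N)^{2(\beta-\beta_1)/d}$.
\end{proof}

\section{Lower bounds}\label{app:lower}

\subsection{Common reductions}\label{app:reductions}

Set the coordinates of $X_{-j}$ outside $Z$ to zero. Let $U$ take values $u=\pm1$, and let $Y$ take two values $y_s$, indexed by $s=\pm1$. Then $|V|\le2\le L$. Writing $\Phi(y,z)$ for the feature map, put
\[
D(z)=\tfrac12\{\Phi(y_1,z)-\Phi(y_{-1},z)\},\qquad \bar D=\int_{[0,1]^d}D(z)\,dz .
\]
We have $\bar D\ne0$ because $K$ is characteristic. For these laws,
\begin{equation}\label{eq:binary}
\mu=E\{\Cov(U,s\mid Z)D(Z)\},
\end{equation}
and $H_{0j}$ holds exactly when the conditional covariance vanishes almost surely.

Take $Z$ uniform and independent of $(U,s)$, and give the latter the probabilities $(1+gus)/4$. Then $f=0$ and $\mu=g\bar D$, and the unlabeled law does not depend on $g$. The chi-square divergence of the data from the case $g=0$ is $(1+g^2)^n-1$. Taking $g=cn^{-1/2}$ proves
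\begin{equation}\label{eq:parametric}
\epsilon^*(\cP)\ge\epsilon^*(\cP^\circ)\gtrsim n^{-1/2}.
\end{equation}

The other bounds use Poisson sampling. Put $\alpha_0=(1-2\alpha)/10$. Let $\nu$ be a measure on $[0,1]^d\times\{\pm1\}^2$ of finite total mass $|\nu|\ge A_0N$. Observe a Poisson process with intensity $\nu$, revealing the value of $s$ at each point independently with probability $n/(2N)$. If the constant $A_0$ is large, then with probability at least $1-\alpha_0$ this supplies $n$ labeled and $N-n$ unlabeled observations from $\nu/|\nu|$.

Consequently, $\epsilon^*(\mathcal Q)\ge\epsilon$ if there are two priors on such measures, with $\nu/|\nu|\in\mathcal Q$ almost surely, for which:
\begin{itemize}
\item the first prior satisfies $H_{0j}$ almost surely;
\item the second has $\|\mu\|\ge\epsilon$ with probability at least $1-\alpha_0$;
\item the two mixture laws of the process are within $\alpha_0$ in total variation.
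\end{itemize}
Indeed, a test as in Definition~\ref{def:radius}, extended to accept when there are too few points, would have mixture rejection probabilities at most $\alpha$ and at least $1-\alpha-2\alpha_0$.

Both constructions partition $[0,1]^d$ into $J=h^{-d}$ congruent cubes $Q$. For any bounded measurable function $\omega$ of period one in each coordinate,
\begin{equation}\label{eq:periodic}
\int_{[0,1]^d}\omega(z/h)D(z)\,dz\longrightarrow\bar D\int_{[0,1]^d}\omega\qquad(h\to0),
\end{equation}
as follows by approximating $D$ in $L_1$ by continuous functions.

We also use a standard fact about bumps. Consider a sum of disjointly supported, rescaled copies of a fixed smooth bump, where a copy of width $x\le1$ has height at most $c_0x^\beta$ in absolute value. The sum satisfies the H\"older condition of Assumption~\ref{ass:smooth} if $c_0$ is small. This holds because each copy has H\"older norm $O(c_0)$ and any two points meet at most two supports.

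\subsection{Arbitrary designs}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:arbitrary}]
By \eqref{eq:parametric}, we may assume $\beta<d/2$. We reveal every value of $s$, which can only increase total variation.

\emph{Step 1: moment matching.} For an integer $\ell\ge2$, put $\lambda_1=\ell/12$ and $\lambda_0=\lambda_1/\ell^2$. By the extremal property of Chebyshev polynomials, every polynomial $g$ of degree at most $\ell$ satisfies
\[
|g(0)|\le\cosh\Bigl(\ell\log\frac{\ell+1}{\ell-1}\Bigr)\sup_{[\lambda_0,\lambda_1]}|g|\le5\sup_{[\lambda_0,\lambda_1]}|g|.
\]
The Hahn--Banach and Riesz theorems give a signed measure on $[\lambda_0,\lambda_1]$, of variation norm at most $5$, that represents $g\mapsto g(0)$ on these polynomials. Multiply it by $\lambda_0/\lambda$ and add an atom at zero that cancels its total mass. The resulting measure $\varpi$ satisfies
\begin{equation}\label{eq:cheb}
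\|\varpi\|\le10,\qquad \int\lambda\,d|\varpi|\le5\lambda_0,\qquad
\int\lambda^k\,d\varpi=\lambda_01\{k=1\}\quad(0\le k\le\ell).
\end{equation}

Finite signed measures on finite point configurations form a commutative Banach algebra under superposition and the variation norm. Its unit $\mathbf 1$ is the point mass at the empty configuration. For a probability law $\mathsf q$ of one point, let $G(\mathsf q)$ be the law of the corresponding one-point configuration minus $\mathbf 1$. Then $G$ is affine and $\|G(\mathsf q)\|\le2$. The Poisson law with intensity $\lambda\mathsf q$ is $\Poi(\lambda\mathsf q)=\exp\{\lambda G(\mathsf q)\}$. By \eqref{eq:cheb} and $k!\ge(k/e)^k$,
\begin{equation}\label{eq:virtual}
\Bigl\|\int\Poi(\lambda\mathsf q)\,\varpi(d\lambda)-\lambda_0G(\mathsf q)\Bigr\|
\le5\sum_{k>\ell}\frac{(2\lambda_1)^k}{k!}\le5\cdot2^{-\ell}.
\end{equation}

\emph{Step 2: null and alternative cells.} Fix a cube $Q$, and let $\rho$ be uniform on the concentric cube of side $h/2$. Put $\delta=c_0h^\beta$. Let $\mathsf q(z,s,y)$ be the law with $Z=z$, response $y_s$ and $EU=y$. For distinct $z_1,\dots,z_r$ in the smaller cube, define the relative separations
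\[
x_i=\min\Bigl\{\tfrac14,\ \min_{l\ne i}\|z_i-z_l\|_\infty/h\Bigr\}.
\]
Call an intensity a \emph{null cell} if, for some $r\ge0$ and masses $\lambda^{(i)}\ge0$, it has the form
\[
\sum_{i\le r}\lambda^{(i)}\mathsf q(z_i,s_i,\pm\delta x_i^\beta).
\]
In a null cell the response is a function of $Z$, so conditional independence holds. The means of $U$ are interpolated by disjoint bumps of radius $hx_i/4$ inside $Q$. These obey the H\"older condition when $c_0$ is small.

For a constant $a\in(0,1)$ chosen below, the \emph{alternative cell} is
\[
\nu^*=a\lambda_0\int\frac12\sum_{s=\pm1}\mathsf q(z,s,\delta s)\,\rho(dz).
\]
It has $f=0$ and $\Cov(U,s\mid Z)=\delta$.

\emph{Step 3: an integrability bound.} We claim that, for $r\ge1$,
\begin{equation}\label{eq:forest}
I_r:=\int\prod_{i\le r}x_i^{-\beta}\,d\rho^{\otimes r}\le(Cr)^r .
\end{equation}
The case $r=1$ is immediate. For $r\ge2$, all pairwise distances are almost surely distinct. The undirected nearest neighbor graph is then a forest, and each edge is the nearest neighbor edge of at most two points. Also $x_i\ge\min_{l\ne i}\|z_i-z_l\|_\infty/(2h)$. The integrand is therefore at most the product of $\{\|z_i-z_l\|_\infty/(2h)\}^{-2\beta}$ over the edges.

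For a fixed forest, integrate out the leaves successively. Each edge contributes at most a constant because $2\beta<d$. There are at most $r^r$ nearest neighbor maps, which proves \eqref{eq:forest}. Since $r^r/r!\le e^r$, we can fix $a$ so that
\begin{equation}\label{eq:series}
\sum_{r\ge1}r(10a)^rI_r/r!\le1 .
\end{equation}

\emph{Step 4: a signed mixture of null cells.} With $F(z)=\frac{\lambda_0}2\sum_sG\{\mathsf q(z,s,\delta s)\}$, we have
\begin{equation}\label{eq:expansion}
\Poi(\nu^*)=\mathbf 1+\sum_{r\ge1}\frac{a^r}{r!}\int\prod_{i\le r}F(z_i)\,d\rho^{\otimes r}.
\end{equation}
The law $\mathsf q$ is affine in its last argument. Thus, for $0<x\le1$,
\[
\mathsf q(z,s,\delta s)=\sum_{\iota=\pm1}\frac{1+\iota x^{-\beta}}2\,\mathsf q(z,s,\iota\delta sx^\beta),
\]
and the absolute values of the two coefficients sum to $x^{-\beta}$. For fixed $z_1,\dots,z_r$, replace $F(z_i)$ in \eqref{eq:expansion} by
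\[
\widetilde F_i=\frac12\sum_{s,\iota}\frac{1+\iota x_i^{-\beta}}2\int\Poi\{\lambda\,\mathsf q(z_i,s,\iota\delta sx_i^\beta)\}\,\varpi(d\lambda).
\]
Both $F(z_i)$ and $\widetilde F_i$ have norm at most $10x_i^{-\beta}$. By \eqref{eq:virtual}, they differ by at most $5\cdot2^{-\ell}x_i^{-\beta}$. The two products therefore differ by at most $2^{-\ell}r10^r\prod_ix_i^{-\beta}$.

Multiplying Poisson laws adds their intensities, so $\prod_i\widetilde F_i$ is a signed mixture of Poisson laws of null cells. By \eqref{eq:cheb} and \eqref{eq:series}, we obtain a signed measure $\Theta$ on null cells with
\[
\Bigl\|\Poi(\nu^*)-\int\Poi(\nu)\,\Theta(d\nu)\Bigr\|\le2^{-\ell},\qquad
\|\Theta\|\le2,\qquad \int|\nu|\,d|\Theta|\le\lambda_0 .
\]
Its total mass is one, because $\varpi$ has total mass zero. Write its Jordan decomposition as $\Theta_+-\Theta_-$, and put $m_-=\|\Theta_-\|\le1$. Define the probability measures
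\[
\Pi_0=\frac{\Theta_+}{1+m_-},\qquad
\Pi_1=\frac{\text{(unit mass at $\nu^*$)}+\Theta_-}{1+m_-}.
\]
Their Poisson mixtures are within $2^{-\ell}$ in total variation.

\emph{Step 5: assembling the cells.} Choose an integer $1/h$ with $A_0N\le J\lambda_0\le2^dA_0N$. Draw the cells independently from $\Pi_0$, or independently from $\Pi_1$. In both cases add an atom of mass $J\lambda_0$ at $Z=0$, with independent uniform signs. The total mass is then at least $A_0N$, and the normalized law belongs to $\cP$. Under $\Pi_0$ it satisfies $H_{0j}$.

Under $\Pi_1$, \eqref{eq:binary} gives
\[
\mu=a\delta\,\frac{J\lambda_0}{|\nu|}\cdot\frac1J\sum_Q1\{Q\text{ is an alternative cell}\}\int D\,d\rho_Q .
\]
The last average has variance at most $\kappa^2/J$. By \eqref{eq:periodic}, its mean has norm at least $\|\bar D\|/3$ for large $J$. Moreover $J\ge A_0$ and $E|\nu|\le3J\lambda_0$. For large $A_0$, the Chebyshev and Markov inequalities give $\|\mu\|\ge c\delta$ with probability at least $1-\alpha_0$.

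The two process laws are within $J2^{-\ell}\le12\cdot2^dA_0N\ell2^{-\ell}$ in total variation. This is at most $\alpha_0$ for $\ell=\lceil C\log(eN)\rceil$ with $C$ large. Then $\delta\asymp\{N\log(eN)\}^{-\beta/d}$, and the reduction in Section~\ref{app:reductions} completes the proof.
\end{proof}

\subsection{Regular designs}

\begin{proof}[Proof of Theorem~\ref{thm:regular}(b) and (c)]
Fix an integer $\ell\ge\max(2,1/\eta)$. Constants in this proof may depend on $\ell$.

\emph{Step 1: the priors.} Choose $\ell$ distinct nodes in $[1,2]$. The Vandermonde system gives signed weights on them whose first moment is one and whose moments of orders $2,\dots,\ell$ vanish. Normalizing their absolute values and recording their signs yields a random pair $(\varrho,\theta)\in[1,2]\times\{\pm1\}$ with
\begin{equation}\label{eq:vandermonde}
E(\theta\varrho)>0,\qquad E(\theta\varrho^k)=0\quad(2\le k\le\ell).
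\end{equation}

For $\lambda\in(0,1]$, choose an integer $1/h$ with $A_0N\le J\lambda\le2^dA_0N$. Put $\delta=c_0h^\beta$ with $c_0\le1/8$. Let $0\le\omega\le1$ be a nonzero smooth function with compact support in $(0,1)^d$, and let $\omega_Q$ be its rescaling to $Q$. A cell with parameters $(\varrho,b,m,g)$ has total intensity $\lambda\varrho$, uniform $Z$, and conditional probabilities
\begin{equation}\label{eq:marks}
P(u,s\mid z)=\tfrac14\bigl\{1+ms/2+\delta\omega_Q(z)\,u\,(b+gs)\bigr\}.
\end{equation}
For $|b|,|m|,|g|\le1$, the expression in braces is at least $1/4$. In this cell,
\[
f=\delta b\,\omega_Q,\qquad \Cov(U,s\mid Z)=\delta\omega_Q\,(g-bm/2).
\]
The normalized design density lies in $[1/2,2]$, so the law belongs to $\cP^\circ$ for small $c_0$.

Cells are drawn independently. In each, draw $(\varrho,\theta)$, an independent uniform sign $a$, and an independent fair coin that selects one of two options:
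\begin{align*}
\Pi_0:&\quad g=0,&&(b,m)=(a,0)\ \text{ or }\ (0,a);\\
\Pi_{g,\pm}:&\quad g\in\{0,1\}\text{ fixed},&&(b,m)=(0,0)\ \text{ or }\ (\mp a\theta,a).
\end{align*}
The prior $\Pi_0$ satisfies $H_{0j}$. Under $\Pi_{g,\pm}$, \eqref{eq:binary}, \eqref{eq:periodic} and Chebyshev's inequality give
\begin{equation}\label{eq:limit}
\frac\mu\delta\longrightarrow\Bigl\{g\pm\frac{E(\theta\varrho)}{4E\varrho}\Bigr\}\bar D\int\omega
\end{equation}
in probability as $J\to\infty$. The law of $\mu/\delta$ depends only on $J$, and $J\ge A_0$. We fix $A_0$ so large that, with probability at least $1-\alpha_0$, the error in \eqref{eq:limit} is at most half the norm of the limit for $g=0$.

\emph{Step 2: divergence in one cell.} Let $\pi_r=e^{-\lambda\varrho}(\lambda\varrho)^r/r!$. Given $r$ points, take as reference measure uniform locations, the actual labeling mechanism and uniform signs. The mixture density is the expectation of $\pi_r$ times a product of $r$ factors. A labeled point contributes the expression in braces in \eqref{eq:marks}, and an unlabeled point contributes $1+\delta\omega_Qub$. Each mixture density is thus at least $4^{-r}E\pi_r$.

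Expand the product into at most $4^r$ monomials. The prior enters a monomial only through a coefficient $E(\pi_rm^ib^k)$ with $i+k\le r$. Such a monomial requires at least $i$ labeled points and carries a factor $\delta^k$. Under $\Pi_0$ and $\Pi_{0,+}$, the coefficients agree if $ik=0$ or if $i+k$ is odd. Two cases remain.
\begin{itemize}
\item If $i$ and $k$ are odd, the coefficients differ by $|E(\theta\pi_r)|/2$. These terms require $r\ge2$ and one label, and they carry a factor $\delta$.
\item If $i$ and $k$ are positive and even, the coefficients differ by $E\pi_r/2$. These terms require $r\ge4$ and two labels, and they carry a factor $\delta^2$.
\end{itemize}
The probability of at least $i$ labels is at most $(rn/N)^i$. Using $|E(\theta\pi_r)|\le E\pi_r$, we bound the chi-square divergence in one cell by
\begin{equation}\label{eq:chisq}
\chi^2\le\frac{n\delta^2}N\sum_{r\ge2}C^r|E(\theta\pi_r)|+\frac{n^2\delta^4}{N^2}\sum_{r\ge4}C^rE\pi_r .
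\end{equation}
For $2\le r\le\ell$, expanding $e^{-\lambda\varrho}$ and using \eqref{eq:vandermonde} gives $|E(\theta\pi_r)|\lesssim\lambda^{\ell+1}$. For every $r$, $E\pi_r\le(2\lambda)^r/r!$. The two sums in \eqref{eq:chisq} are therefore $O(\lambda^{\ell+1})$ and $O(\lambda^4)$. Since $J\lambda\asymp N$ and $\delta\le c_0(\lambda/N)^{\beta/d}$,
\begin{equation}\label{eq:total}
J\chi^2\le Cc_0^2\bigl(t\lambda^\ell+\Omega\lambda^{3+4\beta/d}\bigr).
\end{equation}
The divergence of the whole process is at most $\exp(J\chi^2)-1$.

\emph{Step 3: testing.} Take
\[
\lambda=\min\bigl\{(1+t)^{-1/\ell},\ \Omega^{-d/(3d+4\beta)}\bigr\}.
\]
By \eqref{eq:total}, a small $c_0$ makes the total variation at most $\alpha_0$. By \eqref{eq:limit}, $\epsilon^*(\cP^\circ)\gtrsim\delta\asymp(\lambda/N)^{\beta/d}$. Since $\beta/(d\ell)\le\eta$, this and \eqref{eq:parametric} prove (b).

\emph{Step 4: estimation.} Under $\Pi_{1,+}$ and $\Pi_{1,-}$, only the coefficients with both $i$ and $k$ odd differ, and they differ by $|E(\theta\pi_r)|$. Hence \eqref{eq:total} holds without its second term, and we may take $\lambda=(1+t)^{-1/\ell}$. By \eqref{eq:limit}, the values of $\|\mu\|$ under the two priors lie, each with probability at least $1-\alpha_0$, in two intervals separated by $c\delta$. An estimator whose error is below $c\delta/2$ with probability at least $1-\alpha$ throughout $\cP^\circ$ would distinguish the priors, contradicting the total variation bound. Its maximal expected error is therefore at least $\alpha c\delta/2$, which proves (c).
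\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phases}]
If $t$ is bounded, Theorem~\ref{thm:arbitrary} and \eqref{eq:parametric} show that both radii have order $n^{-1/2}$. If $t\to\infty$ along a subsequence, Theorem~\ref{thm:regular}(b) with $\eta=1/4$ and $\Omega\le t^2$ gives
\[
\sqrt n\,\epsilon^*(\cP^\circ)\gtrsim t^{1/2}\min\{(1+t)^{-1/4},\,t^{-2\beta/(3d+4\beta)}\}\to\infty .
\]
This proves the equivalence and (i).

In (ii), $\Omega\le1$ and $t\le N$. The claim follows from the upper bound of Theorem~\ref{thm:arbitrary} and from Theorem~\ref{thm:regular}(b), since $\eta$ is arbitrary.

In (iii), $\Omega$ grows as a positive power of $n$. The first assertions follow from Theorem~\ref{thm:arbitrary} and Theorem~\ref{thm:regular}(a) and (c). For small $\eta$, the second entry attains the minimum in Theorem~\ref{thm:regular}(b). When $\beta\le1$ this matches part (a), and
\[
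N^{-\beta/d}\Omega^{-\beta/(3d+4\beta)}=(nN)^{-2\beta/(3d+4\beta)}.\qedhere
\]
\end{proof}

\end{document}
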